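\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Vo}{V_{\rm opt}}
\newcommand{\Vr}{V_{\rm rand}}

\begin{document}

\title{Optimal Wiring of Layered Networks against Fluctuation Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise can grow strongly as it crosses a stack of diffusively coupled networks, and misaligning the Laplacian eigenmodes of successive layers has been proposed as a remedy. I determine how far this remedy goes when layers of $n$ nodes are connected feed-forward by one-to-one links. Take a fixed number of bounded-degree layers with spectral dimensions $d_k$, defined by return-probability bounds at every node. Some wiring keeps the variance per node bounded if and only if $\sum_k\max(4-d_k,0)<2$. For two such layers with $d_1,d_2>1$ and $d_1+d_2>3$, the least variance is $n^{\theta+o(1)}$ with $\theta=\max\{1,2/d_1,2/d_2,6/(d_1+d_2)\}-1$. For two layers whose mean degrees exceed their algebraic connectivities by at most a factor $n^{o(1)}$, it is given asymptotically by a linear assignment problem. For periodic lattices of prime side I find its order at every fixed depth. On such lattices of dimension at most three, a well-wired stack of order $\ln n$ layers suppresses the noise if the coupling exceeds a threshold set by the spanning-tree entropy, and no stack does so below that threshold.
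\end{abstract}

\maketitle

\textbf{Introduction}.-- In many networked systems one layer of interacting units drives another \cite{Kur06,Bia18}, and passes its fluctuations along. Tyloo showed that a poorly connected layer can amplify these fluctuations enormously \cite{Tyl22a}, and that it then leaves its basin of attraction much sooner \cite{Tyl22b}. For two rings of $n$ nodes the amplification factor is of order $n^4$, and his simulations show that a third ring makes it larger still. He traced the effect to the overlap between the slow Laplacian eigenmodes of the layers. He suggested removing this overlap as a cure, and left that possibility open.

The suggestion is attractive because it costs no new edges. The overlap depends on which node of one layer drives which node of the next, so it can be changed without touching the layers. The question is then how small the fluctuations can be made by the best of the $n!$ wirings at each interface. For a single layer, the limits set by dimension are known \cite{Bam12,Pat14}, and noise-canceling topologies have been designed \cite{Ron18}. For several layers, dissimilarity and inter-layer links have been optimized to speed up diffusion \cite{Ser17,Tav24}. I know of no earlier result on the least noise that a wiring can transmit.

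In this letter, I first show that no wiring removes the overlap of more than about $n$ combinations of slow modes. This gives an exact criterion for bounded fluctuations. For $K$ identical layers, rewiring lowers the critical spectral dimension from $4K-2$ to $4-2/K$, and no further. I then construct wirings that attain the optimum. For two layers the constructions need no symmetry. For two rings of prime length, the least amplification factor is of order $n$. Finally, on lattices, adding sufficiently many well-wired layers can remove the amplification altogether.

Three known ideas enter the proofs. The lower bound uses positivity of the heat kernel, as in Montgomery's lemma and its extension to manifolds \cite{Mon94,Bil19}. The main two-layer construction uses randomized iterated rounding \cite{Bec81,Ban19}. The lattice construction adapts the averaging argument for good lattice points \cite{Nie92}. All the estimates needed are proved below.\\

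\textbf{Layered networked system}.-- Each of $K$ layers is a connected undirected network on $n$ nodes, with nonnegative weights and Laplacian $L_k$. The dynamics is
\begin{equation}\label{model}
\dot{\bm x}^{(1)}=-L_1\bm x^{(1)}+\bm\eta,\qquad
\dot{\bm x}^{(k)}=-L_k\bm x^{(k)}+P_kQ\,\bm x^{(k-1)},\quad k=2,\dots,K .
\end{equation}
Here $\bm\eta$ is unit white noise, independent between nodes. The projection $Q=I-J/n$, with $J$ the all-ones matrix, removes the mean. The permutation matrices $P_k$ form the \emph{wiring}. The direct wiring $P_k=I$ is the model of Ref.~\cite{Tyl22a}.

The quantity of interest is the variance per node in the last layer, $V=\lim_{t\to\infty}\langle|Q\bm x^{(K)}(t)|^2\rangle/n$. I write $\Vo$ for its minimum over wirings, and $\Vr$ for its mean over independent uniform permutations.

The heat kernel $H_k(t)=e^{-tL_k}$ is symmetric and stochastic, and it commutes with $Q$, as do the $P_k$. Let $\Delta_t=\{t_k\ge0,\ \sum_kt_k=t\}$, with measure $dt_1\cdots dt_{K-1}$ and volume $|\Delta_t|=t^{K-1}/(K-1)!$. The impulse response of Eq.~\eqref{model} is $Qh(t)$, where
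\[
h(t)=\int_{\Delta_t}H_K(t_K)P_K\cdots P_2H_1(t_1).
\]
With $\|\cdot\|$ the Frobenius norm, It\^o's isometry and Plancherel's identity give
\begin{equation}\label{var}
nV=\int_0^\infty\|Qh(t)\|^2dt
=\int_{-\infty}^\infty\big\|Q(\mathrm i\omega+L_K)^{-1}P_K\cdots P_2(\mathrm i\omega+L_1)^{-1}\big\|^2\frac{d\omega}{2\pi}.
\end{equation}
A single chain of modes with decay rates $\ell_1,\dots,\ell_K$ has variance
\begin{equation}\label{w}
w(\ell_1,\dots,\ell_K)=\int\prod_k\frac1{\omega^2+\ell_k^2}\,\frac{d\omega}{2\pi}
\le\frac{\min_k\ell_k}{2\prod_k\ell_k^2},
\end{equation}
which decreases in each argument. For $K=2$, let $(\lambda_\alpha,\bm u_\alpha)$ and $(\mu_\beta,\bm v_\beta)$ be the eigenpairs of $L_1$ and $L_2$. Sums over $\alpha,\beta$ always omit the zero modes. Then Eq.~\eqref{var} reads
\begin{equation}\label{two}
nV=\sum_{\alpha,\beta}w(\lambda_\alpha,\mu_\beta)\,(\bm v_\beta^\top P\bm u_\alpha)^2,
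\qquad w(\lambda,\mu)=\frac1{2\lambda\mu(\lambda+\mu)} .
\end{equation}

A family of networks with $n\to\infty$ has \emph{spectral dimension} $d>0$ if its weighted degrees are bounded and there are constants $c,C>0$ such that
\begin{equation}\label{dim}
c(1+t)^{-d/2}\le H(t)_{ii}\le\frac1n+C(1+t)^{-d/2}\qquad\text{for all nodes $i$ and all $t\ge0$.}
\end{equation}
Standard examples are $d$-dimensional lattices and Sierpi\'nski graphs, with arbitrary edge weights between two positive constants. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend neither on $n$ nor on the wiring. Growth rates are expressed through
\[
\Psi_n(\sigma)=1+\int_1^nx^{\sigma-2}dx\asymp
\begin{cases}1,&\sigma<1,\\ \ln n,&\sigma=1,\\ n^{\sigma-1},&\sigma>1.\end{cases}
\]

\textbf{Noise propagation}.-- For functions $p=(p_1,\dots,p_K)$ on $[0,\infty)$, define
\[
G_p(t)=\int_{\bm s\in\Delta_t}\int_{\bm t\in\Delta_t}\prod_kp_k(s_k+t_k).
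\]
Suppose $p_k(t)=\E e^{-t\Lambda_k}$ for independent random rates $\Lambda_k\ge0$, and put $\phi_\Lambda(t)=\int_{\Delta_t}e^{-\sum_k\Lambda_kt_k}$. Then
\begin{equation}\label{G}
G_p(t)=\E\,\phi_\Lambda(t)^2,\qquad
\int_0^\infty G_p\,dt=\int\prod_k\E\frac1{\omega^2+\Lambda_k^2}\,\frac{d\omega}{2\pi}.
\end{equation}
The following bound shows that a wiring can cancel the transmitted noise only at times when the product of the return probabilities has fallen to about $1/n$.

\begin{lemma}\label{floor}
For arbitrary layers, let $\underline p_k(t)=\min_iH_k(t)_{ii}$ and $\bar p_k(t)=[\Tr H_k(t)-1]/(n-1)$. Then
\begin{equation}\label{lb}
\Vo\ge\int_0^\infty\Big[G_{\underline p}(t)-\frac{|\Delta_t|^2}{n}\Big]_+dt,
\qquad
\Vr=\frac{n-1}n\int_0^\infty G_{\bar p}(t)\,dt ,
\end{equation}
where $[x]_+=\max(x,0)$.
\end{lemma}

\begin{proof}
All row and column sums of $h(t)$ equal $|\Delta_t|$, so $\|Qh(t)\|^2=\|h(t)\|^2-|\Delta_t|^2$. The norm $\|h(t)\|^2$ is the integral over $\Delta_t\times\Delta_t$ of
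\[
\Tr\big[H_1(s_1)P_2^\top\cdots P_K^\top H_K(s_K+t_K)P_K\cdots P_2H_1(t_1)\big].
\]
Every factor has nonnegative entries, and the middle one is entrywise at least $\underline p_K(s_K+t_K)I$. After this replacement $P_K$ cancels, and the new middle factor is $H_{K-1}(s_{K-1}+t_{K-1})$. Repeating the step gives $\|h(t)\|^2\ge nG_{\underline p}(t)$. Since also $\|Qh(t)\|^2\ge0$, the first claim follows. For the second, insert $Q$ in the middle of the trace and remove the layers in the same order, using $\E[P^\top QH_k(t)P]=\bar p_k(t)Q$ for a uniform permutation $P$.
\end{proof}

\begin{theorem}\label{crit}
Fix $K$, and let the layers have spectral dimensions $d_1,\dots,d_K$. If
\begin{equation}\label{budget}
\sum_{k=1}^K[4-d_k]_+<2,
\end{equation}
then $\Vo\asymp\Vr\asymp1$. If moreover each layer is vertex-transitive, then $\Vo/\Vr\to1$. If Eq.~\eqref{budget} fails, then $\Vo\to\infty$.
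\end{theorem}

\begin{proof}
Let $g=G_p$ with $p_k(t)=(1+t)^{-d_k/2}$. This is the Laplace transform of a Gamma variable $\Lambda_k$ of shape $d_k/2$. As $\omega\to0$, the mean $\E(\omega^2+\Lambda_k^2)^{-1}$ is of order $|\omega|^{-[4-d_k]_+/2}$, with an extra factor $\ln(1/|\omega|)$ if $d_k=4$. By Eq.~\eqref{G}, $\int g$ is therefore finite exactly when Eq.~\eqref{budget} holds.

Equation~\eqref{dim} gives $G_{\underline p}\gtrsim g$ and $G_{\bar p}\lesssim g$. Restricting the first integral in Eq.~\eqref{lb} to $[0,T]$, and letting $n$ and then $T$ tend to infinity, shows that $\liminf\Vo\gtrsim\int g$. Also $\Vr\lesssim\int g$. This proves the first and last claims.

For vertex-transitive layers, $\underline p_k=\Tr H_k/n\ge\bar p_k$. Hence
$\Vr-\Vo\lesssim\int_T^\infty g+T^{2K-1}/n$ for every $T$, and the difference tends to zero.
\end{proof}

For identical layers the criterion is $d>4-2/K$. The direct wiring has $V\propto n^{-1}\sum_\alpha\lambda_\alpha^{1-2K}$, which is bounded only for $d>4K-2$. Thus a single layer has bounded fluctuations in three dimensions, but no wiring of two three-dimensional layers does.

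Lemma~\ref{floor} also bounds the rate of divergence. Put $D=\sum_kd_k$. Then $G_{\underline p}(t)\gtrsim|\Delta_t|^2(1+2t)^{-D/2}$, so the subtracted term is at most half of $G_{\underline p}(t)$ up to a time of order $n^{2/D}$. Integrating up to that time gives
\begin{equation}\label{rate}
\Vo\gtrsim\Psi_n\Big(\frac{4K-2}{d_1+\dots+d_K}\Big).
\end{equation}

\textbf{Two layers of finite dimension}.-- When fluctuations must diverge, a designed wiring can do far better than a random one. The next theorem finds the optimum from the spectral dimensions alone.

\begin{theorem}\label{main}
Let two layers have spectral dimensions $d_1,d_2>1$ with $d_1+d_2>3$. Then
\begin{equation}\label{sigma}
\Vo\asymp\Psi_n(\sigma),\qquad\sigma=\max\Big\{\frac2{d_1},\frac2{d_2},\frac6{d_1+d_2}\Big\},
\end{equation}
except that the upper bound carries a factor $n^{o(1)}$ when one dimension is exactly twice the other.
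\end{theorem}

The hypotheses say that $\sigma<2$. For two square lattices, for example, the direct wiring gives $V\asymp n^2$, a random one gives $\Vr\asymp n$, and $\Vo\asymp n^{1/2}$.

The proof needs a count of the dangerous modes and a rounding lemma. Let $\xi_k$ be independent exponential variables of rate $d_k/2$. For a layer with eigenpairs $(\lambda_\alpha,\bm u_\alpha)$, Eq.~\eqref{dim} at $t=1/x$ gives
$\sum_{\lambda_\alpha\le x}u_{\alpha,i}^2\lesssim\min(1,x^{d_k/2})=\Pr(e^{-\xi_k}\le x)$.
Integrating over level sets, every nonincreasing $f\ge0$ satisfies
\begin{equation}\label{dom}
\sum_\alpha f(\lambda_\alpha)u_{\alpha,i}^2\lesssim\E f(e^{-\xi_k}),
\end{equation}
uniformly in $i$ and $f$. Set $Y=w(e^{-\xi_1},\dots,e^{-\xi_K})$.

\begin{lemma}\label{tail}
Suppose either that $K=2$, $d_1/d_2\notin\{2,1/2\}$ and $\sigma$ is given by Eq.~\eqref{sigma}, or that all $d_k=d$ and $\sigma=(4-2/K)/d$. Then, for $m\ge1$,
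\[
\Pr(Y>m^\sigma)\lesssim1/m,\qquad \E\min(Y,m^\sigma)\lesssim\Psi_m(\sigma).
\]
For $K=2$ and $d_1/d_2\in\{2,1/2\}$, the same holds with any larger exponent in place of $\sigma$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{w}, $\ln Y\le2\sum_k\xi_k-\max_k\xi_k$. For $K=2$ the right side is $3\min(\xi_1,\xi_2)+|\xi_1-\xi_2|$. Given that $\xi_k$ is the larger variable, these two terms are independent exponentials of means $6/(d_1+d_2)$ and $2/d_k$. The means coincide only in the excluded case.

For equal dimensions, the gap below the $j$-th largest $\xi_k$ is exponential of rate $jd/2$, the last gap being the distance to zero. The gaps are independent and enter with coefficients $2j-1$. One thus has a sum of independent exponentials of distinct means $(4-2/j)/d$, $j=1,\dots,K$.

If $E$ is the term of largest mean $s\le\sigma$ and $R$ is the rest, then $\Pr(E+R>y)\le e^{-y/s}\,\E e^{R/s}$, and the last factor is finite. This gives the first bound, and integration gives the second. In the excluded case, apply Markov's inequality to $Y^{1/s}$ with $s>\sigma$.
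\end{proof}

In what follows, $r$ runs over the powers of two with $2\le r<2n$.

\begin{lemma}\label{round}
Let at most $n$ indices be partitioned into blocks, and let numbers $z_i\in[0,1]$ have an integer sum in each block. Let $\bm y_i$ be vectors in a Euclidean space. For each $r$, let $\Pi_r$ be an orthogonal projection whose kernel has dimension at most $r/8$. Then there are random $\zeta_i\in\{0,1\}$ with the same block sums, with $\E\zeta_i=z_i$, and with
\[
\E\Big|\sum_i(\zeta_i-z_i)\bm y_i\Big|^2\le\sum_rr\max_i|\Pi_r\bm y_i|^2 .
\]
\end{lemma}

\begin{proof}
Move $\bm z$ in steps. Let $S\neq\emptyset$ be the current set of noninteger coordinates. A block that meets $S$ does so at least twice, so $r/2<|S|\le r$ for some admissible $r$. Consider the vectors $\bm a$ supported on $S$ that have zero block sums and satisfy $(I-\Pi_r)\sum_ia_i\bm y_i=0$. They form a space of dimension at least $|S|/2-r/8>|S|/4$.

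By Bessel's inequality, the sum of $|\sum_ia_i\bm y_i|^2$ over an orthonormal basis of this space is at most $\sum_{i\in S}|\Pi_r\bm y_i|^2$. So some unit vector $\bm a$ in it has $|\sum_ia_i\bm y_i|^2\le4\max_i|\Pi_r\bm y_i|^2$.

Replace $\bm z$ by $\bm z+\delta\bm a$, where $\delta$ takes the two extreme values that keep $\bm z$ in the unit cube, with probabilities such that $\E\delta=0$. At least one more coordinate becomes an integer, so the process ends within $n$ steps.

Each step lowers $\sum_iz_i(1-z_i)$ by $\E\delta^2$ on average. This sum is at most $r/4$ once $|S|\le r$. The steps with a given $r$ therefore have total $\E\delta^2$ at most $r/4$. The claim follows because martingale increments are orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Lower bound.} Equation~\eqref{rate} gives $\Vo\gtrsim\Psi_n(6/(d_1+d_2))$. The eigenvalues are bounded, so $w(\lambda,\mu)\gtrsim1/\lambda+1/\mu$. The squared overlaps in Eq.~\eqref{two} sum to one over either index. Hence $V$ is at least a constant times the variance of either layer taken alone. By Eq.~\eqref{rate} with $K=1$, that variance is $\gtrsim\Psi_n(2/d_k)$.

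\emph{Protected modes.} For the upper bound, increase $\sigma$ slightly if one dimension is twice the other. To any $n\times n$ matrix $X$ associate the vector $\widehat X$ with coordinates $w(\lambda_\alpha,\mu_\beta)^{1/2}\,\bm v_\beta^\top X\bm u_\alpha$. Then $\widehat J=0$, and $nV=|\widehat P|^2$.

By Eq.~\eqref{dom}, applied in both layers and summed over nodes, the number of pairs $(\alpha,\beta)$ with $w>\rho$ is $\lesssim n^2\Pr(Y>\rho)$. Take $\rho_r=(C_0n^2/r)^\sigma$ with $C_0$ a large constant. By Lemma~\ref{tail}, at most $r/8$ pairs have $w>\rho_r$. Let $\Pi_r$ delete the coordinates of these pairs. Define the positive semidefinite matrices
\[
\Gamma_r=\sum_\beta\Big[\max_i\sum_\alpha\min\{w(\lambda_\alpha,\mu_\beta),\rho_r\}\,u_{\alpha,i}^2\Big]\bm v_\beta\bm v_\beta^\top ,
\qquad M_r=\max_j(\Gamma_r)_{jj}.
\]
For every vector $\bm\tau$ and every coordinate vector $\bm e_i$,
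\begin{equation}\label{proj}
\big|\Pi_r\widehat{\bm\tau\bm e_i^\top}\big|^2\le\bm\tau^\top\Gamma_r\bm\tau .
\end{equation}
Two applications of Eq.~\eqref{dom} give $M_r\lesssim\E\min(Y,\rho_r)\lesssim\Psi_{n^2/r}(\sigma)$. Since $\sigma<2$, the following sum is dominated by its last terms:
\begin{equation}\label{Z}
Z:=\sum_r\sqrt{rM_r}\lesssim\sqrt{n\Psi_n(\sigma)} .
\end{equation}

\emph{Halving a set of the second layer.} Let $B$ be a set of $m\ge2$ nodes. Split it uniformly at random into $B'$ and $B''$, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Put $\bm\tau_B=\bm1_{B'}/|B'|-\bm1_{B''}/|B''|$, so that $|\bm\tau_B|^2\le9/(2m)$.

By symmetry, $\E\,\bm\tau_B\bm\tau_B^\top$ equals $|\bm\tau_B|^2/(m-1)$ times the projection onto zero-sum vectors supported on $B$. Hence $\E\,\bm\tau_B^\top\Gamma_r\bm\tau_B\le9M_r/m$. One can therefore fix a split with $\sum_r\sqrt{r/M_r}\;\bm\tau_B^\top\Gamma_r\bm\tau_B\le9Z/m$. For this split,
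\begin{equation}\label{split}
r\,\bm\tau_B^\top\Gamma_r\bm\tau_B\le\frac{9Z}{m}\sqrt{rM_r}\qquad\text{for all $r$.}
\end{equation}

\emph{Building the wiring.} At stage $l$, the two layers are partitioned into matched blocks $(A,B)$, with $A$ in the first layer, $B$ in the second, and $|A|=|B|$ equal to $\lfloor n2^{-l}\rfloor$ or $\lceil n2^{-l}\rceil$. Set
\[
X_l=\sum_{(A,B)}\frac{\bm1_B\bm1_A^\top}{|B|}.
\]
Stage $0$ has one pair of blocks, and $X_0=J/n$. Once $2^l\ge n$, the matrix $X_l$ is a permutation $P$.

To pass to the next stage, split each $B$ with $|B|\ge2$ as above. For $i$ in the matching block $A$, put $z_i=|B'|/|B|$ and $\bm y_i=\widehat{\bm\tau_B\bm e_i^\top}$. Apply Lemma~\ref{round} to all these blocks $A$ at once. Match $\{i\in A:\zeta_i=1\}$, which has exactly $|B'|$ elements, with $B'$, and the rest of $A$ with $B''$. Column $i$ of $X_l$ changes by $(\zeta_i-z_i)\bm\tau_B$, so
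\[
\widehat X_{l+1}-\widehat X_l=\sum_i(\zeta_i-z_i)\bm y_i .
\]
All blocks have size at least $n2^{-l-1}$. By Eqs.~\eqref{proj} and \eqref{split}, this increment has mean square at most $9Z^2\,2^{l+1}/n$. It has conditional mean zero. Summing over the stages with $2^l<n$ gives $\E|\widehat P|^2\le36Z^2$, and Eq.~\eqref{Z} completes the proof.
\end{proof}

The restriction $d_1+d_2>3$ reflects a real obstruction. Take a family of spectral dimension $d<3/2$ with an odd number $n/2$ of nodes. Join every node of one copy to every node of a second copy with weight $\epsilon/n$, where $\epsilon=n^{-2/d}$. The new return probability is
\[
\frac{1+e^{-\epsilon t}}n+e^{-\epsilon t/2}\Big[H(t)_{ii}-\frac2n\Big],
\]
which again satisfies Eq.~\eqref{dim}. The vector equal to $\pm n^{-1/2}$ on the two copies is an eigenmode with eigenvalue $\epsilon$.

Use this network in both layers. Under any wiring, the overlap of the two sign modes is $(4j-n)/n$ for some integer $j$. Its modulus is at least $2/n$, because $n\equiv2\pmod4$. Equation~\eqref{two} then gives $\Vo\ge n^{6/d-3}$, which exceeds $n^{\sigma-1}=n^{3/d-1}$ by a power of $n$. For $d=1$ this is $n^3$, whereas Theorem~\ref{torus} below gives $n^2$ for rings. In low dimension, the spectral dimension alone does not determine the optimum.\\

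\textbf{Two well-connected layers}.-- Many complex networks have heterogeneous degrees and no very slow modes. For them the optimum can be found with its exact constant. Give the link from node $i$ to node $j$ the cost
\[
c_{ij}=\sum_{\alpha,\beta}w(\lambda_\alpha,\mu_\beta)\,u_{\alpha,i}^2v_{\beta,j}^2,
\qquad\text{and let}\qquad
\mathcal A=\min_\pi\sum_ic_{i\pi(i)} .
\]
Minimizing Eq.~\eqref{two} is a quadratic assignment problem, whereas $\mathcal A$ is the value of a linear one and is computable in polynomial time.

\begin{theorem}\label{assign}
For two arbitrary connected layers, let $\kappa$ be the larger of the two mean weighted degrees divided by the smaller of the two algebraic connectivities. If $\kappa=n^{o(1)}$, then $n\Vo=(1+o(1))\mathcal A$.
\end{theorem}

\begin{proof}
Rescale both Laplacians by a common factor so that the smaller algebraic connectivity is $1$. Then $\kappa\ge1/2$ bounds both mean degrees.

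Under any bijection, at least $n/3$ matched pairs have both degrees at most $3\kappa$. The degree of node $i$ is $\sum_\alpha\lambda_\alpha u_{\alpha,i}^2$. For such a node and $n\ge4$, Markov's inequality gives $\sum_{\lambda_\alpha\le12\kappa}u_{\alpha,i}^2\ge1/2$, and likewise in the second layer. Hence
\begin{equation}\label{Alow}
\mathcal A\gtrsim n\kappa^{-3}=n^{1-o(1)} .
\end{equation}

For a wiring $i\mapsto\pi(i)$, write $H=H_1(s)$ and $H'=H_2(t)$, and define
\[
F=\sum_{i,j}H_{ij}H'_{\pi(i)\pi(j)}-1,\qquad
F_0=\sum_i\Big(H_{ii}-\frac1n\Big)\Big(H'_{\pi(i)\pi(i)}-\frac1n\Big).
\]
Since $w(\lambda,\mu)=\frac12\iint_{s,t\ge0}\min(s,t)e^{-\lambda s-\mu t}$, expanding in eigenmodes gives
\[
nV=\tfrac12\iint\min(s,t)F,\qquad\sum_ic_{i\pi(i)}=\tfrac12\iint\min(s,t)F_0 .
\]
Both $F$ and $F_0$ lie in $[0,ne^{-s-t}]$. Moreover $|F-F_0-F_1|\le1$, where $F_1=\sum_{i\ne j}H_{ij}H'_{\pi(i)\pi(j)}\ge0$. Therefore $F_0-F\le\min(1,ne^{-s-t})$, and $n\Vo\ge\mathcal A-O(\ln^3n)$.

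For the upper bound, fix $\epsilon\in(0,1)$ and put $\Omega=4\kappa^2/\epsilon$. Let $f_i(\mu)=\sum_\alpha w(\lambda_\alpha,\mu)u_{\alpha,i}^2$, so that $c_{ij}=\sum_\beta f_i(\mu_\beta)v_{\beta,j}^2$. The slope of $\ln f_i$ against $\ln\mu$ lies in $[-2,-1]$. Define the \emph{type} of node $i$ as the sequence $\lfloor\epsilon^{-1}\ln f_i(e^{l\epsilon})\rfloor$, for integers $0\le l\le\epsilon^{-1}\ln\Omega$.

The first entry takes $O(\epsilon^{-1}\ln n)$ values, because $1\le\lambda_\alpha\le n\kappa$. Each later entry is lower than its predecessor by $1$ or $2$. The number of types is thus $N=n^{o(1)}$. If $i$ and $i'$ have the same type, then $f_{i'}\le e^{2\epsilon}f_i$ on $[1,\Omega]$. Beyond $\Omega$ one has $f_{i'}\le\Omega^{-2}\le\epsilon\kappa^{-3}$. Hence $c_{i'j}\le e^{2\epsilon}c_{ij}+\epsilon\kappa^{-3}$.

Let $\pi$ attain $\mathcal A$, let $\varphi$ be a uniform type-preserving permutation, and wire $\varphi(i)$ to $\pi(i)$. By Eq.~\eqref{Alow}, this wiring has linear cost at most $(1+O(\epsilon))\mathcal A$. Let $n_j$ be the number of nodes with the type of $j$. For $i\ne j$ and given $\varphi(i)$, the node $\varphi(j)$ is uniform on at least $n_j/2$ nodes. As $H$ is stochastic, $\E H_{\varphi(i)\varphi(j)}\le2/n_j$. As $H'$ is stochastic, $\E F_1\le\sum_j2/n_j=2N$. It follows that $\E(F-F_0)\le(2N+1)\min(1,ne^{-s-t})$, and
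\[
n\Vo\le(1+O(\epsilon))\mathcal A+O(N\ln^3n).
\]
By Eq.~\eqref{Alow}, both error terms in $\ln^3n$ are $o(\mathcal A)$. Letting $\epsilon\to0$ finishes the proof.
\end{proof}

The proof gives a recipe: solve the linear assignment, then shuffle the links at random among nodes of the same type.\\

\textbf{More than two layers}.-- From now on every layer is the periodic lattice $\mathbb Z_p^d$, with $p$ prime, $n=p^d$ and fixed edge weight $b>0$. Its Fourier modes $\bm q\in\mathbb Z_p^d$ have eigenvalues $\lambda(\bm q)=2b\sum_j[1-\cos(2\pi q_j/p)]$. An overline denotes the average over $\bm q\ne0$.

Wire each interface by an invertible linear map of $\mathbb Z_p^d$. On a ring this is simply $i\mapsto ai\bmod p$. Such a map permutes the Fourier modes. A mode $\bm q_1$ thus travels along a single chain $\bm q_1,\dots,\bm q_K$, and
\begin{equation}\label{chain}
nV=\sum_{\bm q_1\ne0}w\big(\lambda(\bm q_1),\dots,\lambda(\bm q_K)\big).
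\end{equation}
The linear group is transitive on nonzero vectors. If the maps are independent and uniform, then for each $\bm q_1$ the vectors $\bm q_2,\dots,\bm q_K$ are independent and uniform among nonzero vectors.

\begin{theorem}\label{torus}
For $K$ such lattices, with $K$ and $d$ fixed, $\Vo\asymp\Psi_n(\sigma)$ with $\sigma=(4-2/K)/d$. If $\sigma>1$, the direct, random and optimal wirings give
\[
V\asymp n^{K\sigma-1},\qquad\Vr\asymp n^{K(\sigma-1)},\qquad\Vo\asymp n^{\sigma-1}.
\]
\end{theorem}

\begin{proof}
The lower bound on $\Vo$ is Eq.~\eqref{rate}. For the upper bound, take random linear maps and $\rho=(C_0n)^\sigma$. By Eq.~\eqref{dom} and Lemma~\ref{tail}, the expected number of terms above $\rho$ in Eq.~\eqref{chain} is at most $1/4$ for a large constant $C_0$. The expected sum of the terms truncated at $\rho$ is $\lesssim n\Psi_n(\sigma)$. With probability at least $1/2$, no term exceeds $\rho$ and the truncated sum is at most four times its mean. So $\Vo\lesssim\Psi_n(\sigma)$.

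For the other two wirings, use $\lambda(\bm q)\asymp|\bm q/p|^2$ for $|q_j|\le p/2$. The direct wiring gives $V\asymp\overline{\lambda^{1-2K}}\asymp n^{K\sigma-1}$. Since $\sigma>1$ implies $d<4$, one has $\overline{(\omega^2+\lambda^2)^{-1}}\asymp(|\omega|+p^{-2})^{d/2-2}$ for $|\omega|\le1$. Equations~\eqref{G} and \eqref{lb} then give $\Vr$.
\end{proof}

Optimal wiring therefore takes the $K$-th root of the mean variance of a random wiring. Its exponent stays below $4/d-1$ however large the fixed depth is. For two rings, the first layer has variance of order $n$, so the three amplification factors are of order $n^4$, $n^3$ and $n$.\\

\textbf{Deep stacks}.-- The depth $K$ may now grow with $n$. Write $\int f(\lambda)$ for the average over the Brillouin zone, that is, over $\bm q/p\in[0,1]^d$. Let
\[
h_d=\int\ln(\lambda/b),\qquad b_c=e^{-h_d}.
\]
The number $h_d$ is the entropy per node of spanning trees of the lattice \cite{Lyo05}. One has $b_c=1$ for the ring and $b_c\approx0.3115$ for the square lattice.

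\begin{theorem}\label{deep}
For stacks of $K=K(n)$ such lattices, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $K\to\infty$ and $K/\ln n\to0$, then $\Vo^{1/K}\to\int\lambda^{-2}$, which is infinite for $d\le4$.
\item[(b)] If $K/\ln n\to\infty$, then $\Vo^{1/K}\to(b_c/b)^2$.
\item[(c)] Let $d\le3$ and $K\ge2$. If $b<b_c$, then $\Vo\to\infty$ whatever the depth. If $b>b_c$, there are constants $c,C>0$ such that $\Vo\to\infty$ for $K\le c\ln n$ and $\Vo\to0$ for $K\ge C\ln n$.
\end{enumerate}
\end{theorem}

\begin{proof}
I establish three bounds that are explicit in $K$.

First, take random linear maps and $0<\theta\le1$. The $\theta$-th power of the sum in Eq.~\eqref{chain} is at most the sum of the $\theta$-th powers. Taking expectations, with Eq.~\eqref{w} and $\lambda\le4db$, gives
\begin{equation}\label{d1}
\Vo\le2db\;n^{1/\theta-1}\Big(\overline{\lambda^{-2\theta}}\Big)^{K/\theta}.
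\end{equation}
If $4\theta<d$, then $\overline{\lambda^{-2\theta}}\to\int\lambda^{-2\theta}$, because Eq.~\eqref{dom} gives uniform integrability. As $\theta\to0$, the quantity $(\int\lambda^{-2\theta})^{1/\theta}$ tends to $\exp(-2\int\ln\lambda)=(b_c/b)^2$.

Second, restrict the transfer matrix in Eq.~\eqref{var} to the zero-sum vectors. The modulus of its determinant does not depend on the wiring. Apply the arithmetic--geometric mean inequality to its squared singular values, and keep only $|\omega|\le\epsilon$. This gives
\begin{equation}\label{d2}
\Vo\ge\frac\epsilon{2\pi}\exp\Big[-K\,\overline{\ln(\epsilon^2+\lambda^2)}\Big].
\end{equation}
Letting $n\to\infty$ and then $\epsilon\to0$ shows that $\liminf\Vo^{1/K}\ge(b_c/b)^2$ whenever $K\to\infty$. Together with Eq.~\eqref{d1} for small $\theta$, this proves (b).

Third, $\underline p_k(t)=\E e^{-t\Lambda_k}$, with $\Lambda_k$ uniform on the whole spectrum, zero included. For $T\ge1$,
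\[
\int_0^{KT}\phi_\Lambda(t)\,dt\ge\prod_k\int_0^Te^{-\Lambda_kt}dt ,
\]
and $|\Delta_t|\le(eT)^K$ on $[0,KT]$. Lemma~\ref{floor}, Eq.~\eqref{G} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{d3}
\Vo\ge\frac{m_T^K}{KT}-\frac{KT(eT)^{2K}}n,\qquad m_T=\E\Big(\int_0^Te^{-\Lambda_1t}dt\Big)^2 .
\end{equation}
As $n\to\infty$ and then $T\to\infty$, $m_T$ tends to $\int\lambda^{-2}$. For fixed $T$ and $K=o(\ln n)$, the first term is $n^{o(1)}$ and the second is $n^{-1+o(1)}$. This proves the lower bound in (a). The upper bound is needed only for $d>4$, where it is Eq.~\eqref{d1} with $\theta=1$.

For (c), Theorem~\ref{crit} gives divergence along any subsequence of bounded depth, so assume $K\to\infty$. If $b<b_c$, divergence follows from Eq.~\eqref{d2}. Now let $b>b_c$. For a small fixed $\theta$, Eq.~\eqref{d1} gives $\Vo\le2db\,n^{1/\theta}(1-\delta)^K$ for some $\delta>0$ and all large $n$. This vanishes when $K\ge C\ln n$ with $C$ large. Finally, choose $T$ such that $m_T\ge2$ for large $n$. If $K\le c\ln n$ with $c$ small, Eq.~\eqref{d3} gives $\Vo\ge2^K/(KT)-1\to\infty$.
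\end{proof}

With direct wiring, the gain per layer is set by the smallest nonzero eigenvalue. Below depth $\ln n$, the best wiring replaces it by the mean of $\lambda^{-2}$. Beyond that depth, every mode can be routed through a representative sample of the spectrum, and only the geometric mean remains.\\

\textbf{Colored noise}.-- Suppose each $\eta_i$ is an independent Ornstein--Uhlenbeck process with fixed variance and fixed correlation time. The frequency integrand in Eq.~\eqref{var} is then multiplied by a function that is bounded above, and bounded away from zero on $[-1,1]$. Frequencies $|\omega|>1$ contribute at most $1/\pi$ to $V$. The new variance thus satisfies $V-1\lesssim V_{\rm col}\lesssim V$ for every wiring. The criterion \eqref{budget}, the rates of divergence in Theorems~\ref{main} and \ref{torus}, and Theorem~\ref{deep}(c) are therefore unchanged.\\

\textbf{Conclusion}.-- Misaligning eigenmodes is a powerful remedy against fluctuation amplification, with a sharp limit. At fixed depth, for layers with a spectral dimension, it keeps the variance bounded exactly when $\sum_k[4-d_k]_+<2$, and a random wiring then suffices. Beyond this limit the variance must diverge. I determined the slowest possible divergence for two layers with $d_1,d_2>1$ and $d_1+d_2>3$, and for any fixed number of lattices of prime side. On such lattices in up to three dimensions, a depth of order $\ln n$ is necessary and sufficient to suppress the noise once the coupling exceeds $e^{-h_d}$.

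Some cases remain open. For three or more layers, I have shown that Eq.~\eqref{rate} gives the true rate of divergence only on these lattices, and irregular networks may do worse. The determinant bound behind Eq.~\eqref{d2} holds for all networks, but I do not know whether it can be approached without translation invariance. The crossover between the two regimes of Theorem~\ref{deep}, at depth proportional to $\ln n$, also remains to be computed.

\end{document}
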